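# The Price of Forgetting in Truncated Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the loss of a truncated planner for a finite Markov Decision Process (MDP) depends on what it remembers between time steps. The planner acts for $T$ steps and looks $H$ steps ahead. It has terminal values with error $\delta$ and Bellman backups with error $\eta\le\delta$. Errors are worst-case in a weighted $L_1$-norm, and backup errors may change whenever the planner replans. Suppose that the concentrability coefficients are bounded, $T\ge4H$, and there are at least $64H^2$ states. We prove that every planner that retains $b$ bits per state has worst-case loss
$$\Omega\Big(T\min_{1\le h\le H}\Big\{\frac{\delta}{h}+\eta\,\frac{\log(1+bh)}{\log(1+b)}\Big\}\Big).$$
We give a planner that attains this loss with $O(b\log 2H)$ bits per state and at most $H$ backups per step, although its rounding routine need not be computationally efficient. Without memory, the minimax loss is $\Theta(T(\delta/H+\sqrt{\eta\delta}))$. When $\delta=H\eta$, one bit per state lowers it from $\Theta(T\eta\sqrt H)$ to $O(T\eta\log^2H)$, whereas reaching $O(T\eta)$ takes $H^{\Omega(1)}$ bits per state.

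## 1 Introduction

We consider a controller that must act well in an MDP with a long horizon $T$, but can afford only $H\ll T$ Bellman backups per time step. Farahmand, Nikovski, Igarashi, and Konaka (2016) proposed Truncated Approximate Dynamic Programming (TADP) for this situation, motivated by the small onboard computers of hybrid vehicles. At every step, TADP starts from a learned terminal value, performs $H$ approximate backups, executes one action, and discards the plan. For bounded concentrability coefficients, their Theorem 1 bounds the loss by
$$O\big(T(H\eta+\delta)\big).\tag{1}$$
Here $\delta$ is the error of the terminal values, and $\eta$ combines the approximation and model errors of one backup. Their theorem allows the backup for a given future time to have a different error in each call of the planner. This happens, for example, when a regression is refitted or a forecast is revised.

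It is known that one can improve on (1) by following a plan to its end. This is the principle behind the non-stationary policies of Scherrer and Lesner (2012) and the lookahead policies of Efroni, Ghavamzadeh, and Mannor (2020). In the present setting it gives a loss of order
$$T(\eta+\delta/H).\tag{2}$$
In a stochastic MDP, however, a plan consists of $H$ decision rules, each covering the state space. If backups were repeatable, these rules could be recomputed when needed. When the errors change between calls, recomputation produces a different plan. We ask how much of the improvement from (1) to (2) is available to a controller that cannot store its plan.

We answer this question up to a constant factor in the loss and a factor $O(\log 2H)$ in the memory. The answer holds for worst-case errors with $\eta\le\delta$, bounded concentrability, $T\ge4H$, and at least $64H^2$ states. With $b$ bits per state, looking $h$ steps ahead amplifies the backup error by about $\log(1+bh)/\log(1+b)$.

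The lower bound applies to all planners that access the task through backups and terminal values. It holds even if they know the transition kernel and have unlimited computation within a call. The upper bound comes from an algorithm that stores only short tags. The tags let each new backward pass reproduce a few value functions from earlier passes exactly.

Earlier bounds for lookahead with approximate values or models (Lowrey et al. 2019; Efroni, Ghavamzadeh, and Mannor 2020; Sikchi, Zhou, and Held 2021) analyze particular algorithms. Lu et al. (2026) prove matching bounds for predictions that stay fixed within a block. In online optimization, Lin et al. (2012) and Chen et al. (2016) study how long to commit to a plan, and Rutten et al. (2023) prove competitive lower bounds for memoryless algorithms with unreliable advice. We know of no earlier result that determines the error amplification as a function of the number of retained bits.

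Section 2 describes the model and the algorithm. Section 3 states and discusses the results, and Sections 4 and 5 prove them.

## 2 Memory-Limited Truncated Planning Framework

Consider an MDP with finite state and action sets $\mathcal X$ and $\mathcal A$, transition kernel $\mathcal P$, rewards $r_1,\dots,r_T$, and initial distribution $\rho$. For a decision rule $\pi:\mathcal X\to\mathcal A$, let $\mathcal B_u^\pi f=r_u^\pi+\mathcal P^\pi f$. Write $\mathcal B_uf=\max_\pi\mathcal B_u^\pi f$ and $\mathcal B_{u:v}=\mathcal B_u\cdots\mathcal B_{v-1}$. The optimal values satisfy $V^*_{T+1}=0$ and $V_u^*=\mathcal B_uV_{u+1}^*$. The loss of a controller is
$$\mathrm{Loss}=\mathbb E\Big[V_1^*(X_1)-\sum_{t=1}^Tr_t(X_t,A_t)\Big],\qquad X_1\sim\rho.$$

Errors are measured by $\|f\|_{1,\nu}=\sum_x\nu(x)|f(x)|$ for a distribution $\nu$. Approximate value functions for time $u$ belong to a set $\mathcal V_u\subseteq\mathbb R^{\mathcal X}$ whose span has dimension at most $d$. In the *tabular* case, $\mathcal V_u=\mathbb R^{\mathcal X}$ and $d=|\mathcal X|$.

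The planner has two sources of information about the task. The first is a sequence of terminal values $\bar V_u\in\mathcal V_u$ with $\bar V_{T+1}=0$ and
$$\|\bar V_u-V_u^*\|_{1,\nu}\le\delta.$$
The second is a routine $\mathrm{Backup}_{t,u}$ for each call $t$ and each time $u$ with $t\le u\le\min\{t+H-1,T\}$. It maps $f\in\mathcal V_{u+1}$ to a function $f'\in\mathcal V_u$ and a decision rule $\pi$ such that
$$\|f'-\mathcal B_uf\|_{1,\nu}\le\eta,\qquad\|\mathcal B_uf-\mathcal B_u^\pi f\|_{1,\nu}\le2\eta.\tag{3}$$
These routines are fixed before the run. An *instance* is an MDP together with its terminal values and backup routines.

This covers the errors of TADP. Suppose that the functions in each $\mathcal V_u$ are bounded by $V_{\max}$, the approximation step has error at most $e$ on every input, and planning uses a kernel $\hat{\mathcal P}$. Then (3) holds with
$$\eta=e+V_{\max}\sum_x\nu(x)\max_a\|\hat{\mathcal P}(\cdot|x,a)-\mathcal P(\cdot|x,a)\|_1.$$

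A *planner with memory rate $b\ge0$* keeps a string of $\lfloor bd\rfloor$ bits, initially blank. It knows $\nu$, the sets $\mathcal V_u$, and the numerical parameters. At call $t$ it sees $t$, $X_t$, its memory, and all the terminal values. It may query the routines $\mathrm{Backup}_{t,u}$ any number of times. It then chooses $A_t$ and rewrites its memory. Computation within a call is unrestricted, and all calls may share an unlimited random seed. TADP has memory rate zero.

We now describe our planner, Anchored TADP. It has integer parameters $1\le R\le h\le H$ and $K\ge2$. Time is divided into blocks whose ends are $T+1,\ T+1-h,\ T+1-2h,\dots$. The block with end $E$ contains the calls $t\ge1$ with $E-h\le t<E$. Each of these calls runs a backward pass from $\bar V_E$.

The time $E-Rk$ is called *anchor $k$*. For $k\ge1$, let $\lambda(k)$ be the largest power of $K$ dividing $k$, and call $k-\lambda(k)$ the *parent* of $k$. Define the chains
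$$\mathcal C(0)=\{0\},\qquad\mathcal C(k)=\{k\}\cup\mathcal C(k-\lambda(k)).$$
Each call keeps one chain of anchors *live*. When the pass reaches a live anchor, it rounds the current value function with the help of a stored tag. The maps $\mathrm{Tag}_u$ and $\mathrm{Round}_u$, constructed in Section 5, make the rounded function identical in all calls during the anchor's life.

**Algorithm 1** Anchored TADP, call $t$

1. Let $E$ be the first block end greater than $t$. The live anchors are $\mathcal C(\lfloor(E-t-1)/R\rfloor)$.
2. Erase the tags of earlier blocks and of anchors that are not live.
3. Set $f_E\leftarrow\bar V_E$.
4. For $u=E-1$ down to $t+1$:
   - Let $f_u$ be the function returned by $\mathrm{Backup}_{t,u}(f_{u+1})$.
   - If $u$ is the time of a live anchor with no tag, store $\tau_u\leftarrow\mathrm{Tag}_u(f_u)$.
   - If $u$ is the time of a live anchor, set $f_u\leftarrow\mathrm{Round}_u(f_u,\tau_u)$.
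5. Let $\pi_t$ be the rule returned by $\mathrm{Backup}_{t,t}(f_{t+1})$. Execute $\pi_t(X_t)$.

Several ingredients come from earlier work. Planning toward a fixed block end is used by Efroni, Ghavamzadeh, and Mannor (2020). The anchors follow a standard checkpointing schedule; see Griewank (1992) and, for finite-horizon MDPs, Skitsas et al. (2022). In those works recomputation is exact and checkpoints save time. Here every pass is recomputed in full, and the anchors limit the disagreement between passes. Recovering a rounded vector from a noisy copy and a short message is the idea of Wyner and Ziv (1976). Worst-case geometric versions are studied by Dunkelman et al. (2021).

## 3 Theoretical Analysis

We use the same concentrability coefficients as Farahmand et al. (2016).

**Definition 1 (Concentrability).** For a distribution $\mu$, let $c_{\mu,\nu}(k)$ be the least number such that $\mu\mathcal P^{\pi_1}\cdots\mathcal P^{\pi_k}\le c_{\mu,\nu}(k)\,\nu$ for all decision rules $\pi_1,\dots,\pi_k$. We write $c$ for an upper bound on $\max_{0\le k\le T}c_{\rho,\nu}(k)$, and $\kappa$ for an upper bound on $\max_{0\le k\le H}c_{\nu,\nu}(k)$.

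When $\rho=\nu$ and $H\le T$, one may take $\kappa=c$.

**Definition 2 (Amplification).** Let $\Lambda(h,0)=h$. For $b>0$, let
$$\Lambda(h,b)=\frac{\ln(1+bh)}{\ln(1+b)}.$$
For $b\ge0$, let
$$\Phi(H,b)=\min_{h\in\{1,\dots,H\}}\Big\{\frac\delta h+\eta\Lambda(h,b)\Big\}.$$
Finally, let $L=14\log_2(2H)$.

The function $\Lambda(\cdot,b)$ is increasing and concave, with $\Lambda(0,b)=0$ and $\Lambda(1,b)=1$. Moreover,
$$\Lambda(h,b)\le h\ \text{ if }h\ge1,\qquad\Lambda(h,b)\ge h/2\ \text{ if }bh\le2.\tag{4}$$
The second inequality uses $\ln(1+x)\ge x/2$ on $[0,2]$.

The next two theorems are our main results.

**Theorem 1 (Lower bound).** *Let $T\ge4H$, $d\ge64H^2$, $0<\eta\le\delta$, $c\ge2$, and $b\ge0$. For every planner with memory rate $b$, there is a tabular instance with $d$ states, two actions, and concentrability bounds $c$ and $\kappa=2$, on which*
$$\mathrm{Loss}\ge10^{-5}\,c\,T\,\Phi(H,b).$$
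*This holds even if the planner knows $\mathcal P$ and $\rho$, and every backup returns an exactly greedy rule.*

**Theorem 2 (Upper bound).** *Let $T\ge H$, $d\ge64H^2$, $\eta>0$, and $b\ge0$. With suitable parameters, Anchored TADP has memory rate $b$, makes at most $H$ backups per call, and satisfies*
$$\mathrm{Loss}\le742\,c\,\kappa^2\,T\,\Phi(H,b/L)$$
*on every instance with concentrability bounds $c$ and $\kappa$. If the planner knows $\mathcal P$ and $\rho$, no assumption on $c_{\nu,\nu}$ is needed, and the bound holds with $\kappa$ replaced by $1$.*

**Corollary 3.** *Under the conditions of Theorem 1, let $\mathrm{Loss}^*(b)$ be the minimax loss of planners with memory rate $b$ over tabular instances with $d$ states and concentrability bounds $c$ and $\kappa=2$. The following hold with universal constants.*

*(a) If $b\le\max\{1/H,\sqrt{\eta/\delta}\}$, then $\mathrm{Loss}^*(b)=\Theta\big(cT(\delta/H+\sqrt{\eta\delta})\big)$.*

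*(b) If $b\ge L^2$, then $\mathrm{Loss}^*(b)=\Theta(cT\Phi(H,b))$.*

*(c) For every $b$, the bounds of Theorems 1 and 2 differ by a factor $O(\log 2H)$.*

*Proof.* For (a), let $h_0=\min\{H,\sqrt{\delta/\eta}\}$, so that $bh_0\le1$. If $h\le h_0$, then $\delta/h\ge\delta/h_0$. If $h_0<h\le H$, then $h_0=\sqrt{\delta/\eta}$, and (4) gives $\eta\Lambda(h,b)\ge\eta h_0/2=\delta/(2h_0)$. Hence $\Phi(H,b)\ge\delta/(2h_0)$. Taking $h=\lceil h_0\rceil$ gives $\Phi(H,b/L)\le3\delta/h_0$.

For (b) and (c) we may assume $b>0$. We have
$$\frac{\Lambda(h,b/L)}{\Lambda(h,b)}\le\frac{\ln(1+b)}{\ln(1+b/L)}.$$
The right side is at most $L$ by concavity. If $b\ge L^2$, it is at most $2$, because $1+b/L\ge\sqrt{1+b}$. ∎

For comparison, neither term of (1) can be improved for TADP itself.

**Proposition 4.** *Let $T\ge4H$ and $c=\kappa=2$. There is an instance with exact backups on which TADP loses at least $T\delta/4$. If $H\ge2$, there is an instance with exact terminal values on which it loses at least $TH\eta/6$.*

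Part (a) of the corollary gives a square-root law for planning without memory. Increasing the lookahead helps until $H$ is about $\sqrt{\delta/\eta}$. Beyond that point no memoryless planner gains more than a constant factor in the worst case. Farahmand et al. (2016) observed a best intermediate horizon in their experiments. The corollary shows that a limit on the useful lookahead arises even when the terminal values are equally accurate at all times.

To see the effect of memory, take $H\ge2$ and $\delta=H\eta$, so that the two terms of (2) are equal. By Proposition 4, TADP can then lose $\Omega(HT\eta)$ whichever lookahead up to $H$ it uses. The best planners behave as follows.

| Bits per state | $\mathrm{Loss}^*(b)/(cT\eta)$ |
|---|---|
| $b\le H^{-1/2}$ | $\Theta(\sqrt H)$ |
| $H^{-1/2}\le b\le1$ | between $\Omega(1/b)$ and $O(b^{-1}\log^2H)$ |
| $b=1$ | between $\Omega(\log H)$ and $O(\log^2H)$ |
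| $b\ge L^2$ | $\Theta(1+\log H/\log b)$ |

The lower bound in the second row follows by treating $h\le1/b$ and $h>1/b$ separately. For $b\ge1$, the inequality $\Lambda(H,b)\le\Lambda(h,b)+\log_2(H/h)$ gives
$$\Lambda(H,b)\le\Phi(H,b)/\eta\le1+\Lambda(H,b).$$
Thus one bit per state recovers (2) up to a factor $O(\log^2H)$. Recovering it up to a constant requires $b=H^{\Omega(1)}$, and any fixed positive power of $H$ suffices.

The results have three limitations. A logarithmic gap remains between the ranges in parts (a) and (b). The lower bound uses worst-case errors, as (1) permits, and does not apply to backups that repeat exactly across calls. The upper bound counts backups and retained bits, but not the cost of representing or evaluating the rounding maps, which do not depend on the rewards.

## 4 Proof of the Lower Bound

The hard task presents a stream of binary choices whose rewards arrive after delays of several different lengths. The backups conceal the correct choice for some time before it is made, so the planner must carry it in memory. Different delays are concealed at different lookahead depths. They therefore use separate error budgets but compete for the same memory.

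### The construction

Fix $g>0$ and a set $\mathcal S\subseteq\{1,\dots,H\}$ of $m\ge1$ *scales*. For $\ell\in\mathcal S$, put
$$N_\ell=\Big\lfloor\frac d{4\ell m}\Big\rfloor,\qquad w_\ell=\lfloor60b\ell\rfloor+1.$$
Since $d\ge64H^2\ge64\ell m$, we have $N_\ell\ge16$ and $N_\ell\ge d/(5\ell m)$. Also $w_\ell/\ell\ge\max\{60b,1/H\}\ge30b+30/d$. Hence
$$m\,w_\ell N_\ell\ge6(bd+1).\tag{5}$$

**States and transitions.** The actions are $\pm1$. There is a hub state $o$. For every $\ell\in\mathcal S$ and $1\le i\le N_\ell$, there is a decision state $(\ell,i,0)$, and there are lane states $(\ell,i,j,a)$ with age $1\le j\le2\ell-1$ and side $a=\pm1$.

- From the hub, the process moves to $(\ell,i,0)$ with probability $1/(2\ell mN_\ell)$. With the remaining probability it stays at the hub.
- At $(\ell,i,0)$, action $a$ leads to $(\ell,i,1,a)$.
- In a lane, the age increases by one at each step. After age $2\ell-1$ the process returns to the hub.

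Actions matter only at decision states. We have used $1+\sum_\ell N_\ell(4\ell-1)<d$ states. The remaining states are absorbing spare states.

**Distributions.** The *skeleton* of a state is the state with its side omitted. The skeleton process is a Markov chain that the actions do not affect. Let $\rho$ put mass $1/2$ on the hub and mass $1/(4\ell m)$ uniformly on the states of scale $\ell$ and age $j$, for each $\ell\in\mathcal S$ and $0\le j<2\ell$. The skeleton is stationary under $\rho$. Under any policy, therefore, the law of $X_t$ is at most $2\rho$ and $\Pr(X_t=o)=1/2$.

Let $\nu$ be $(2/c)\rho$ plus mass $1-2/c$ on one spare state. Then $c_{\rho,\nu}(k)\le c$ and $c_{\nu,\nu}(k)\le2$ for all $k$.

**Rewards.** Let $n=\lceil T/2\rceil$. The task parameter $\theta$ consists of signs $\theta_z=\pm1$, indexed by triples $z=(\ell,s,i)$ with *start time* $s\in\{2,\dots,n+1\}$. Set $\theta_{\ell,s,i}=0$ for all other integers $s$. The reward at time $u$ in state $(\ell,i,j,a)$ is
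$$g\,a\,\theta_{\ell,u-j,i}\qquad\text{if }\ell\le j\le2\ell-1.$$
All other rewards are zero. Since $n+2H\le T$, every lane with a nonzero sign ends by time $T$. At $(\ell,i,0)$ at time $s\in\{2,\dots,n+1\}$, the optimal action is $\theta_{\ell,s,i}$, and the other action loses exactly $2g\ell$.

**Terminal values.** The value $V_u^*(x)$ is the sum of the reward remaining in the current lane, if any, and the expected optimal reward from decisions at times $u$ and later. Let $\bar V_u(x)$ be the second term. It does not depend on $\theta$. The first term has magnitude at most $g\max\mathcal S$, and the lanes have $\nu$-mass at most $1/c$. Therefore
$$\|\bar V_u-V_u^*\|_{1,\nu}\le\frac{g\max\mathcal S}c.\tag{6}$$

**Backups.** The indices *hidden* at call $t$ are
$$Z_t=\{z=(\ell,s,i):\ t\le s<t+w_\ell\}.$$
The routine $\mathrm{Backup}_{t,u}$ performs the exact backup for the task in which these signs are replaced by zero, with a fixed rule for ties. Rewards do not depend on the current action, so the returned rule is exactly greedy for the true task too.

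A hidden sign of scale $\ell$ affects the reward at time $u$ only if $u=s+j$ with $t\le s<t+w_\ell$ and $\ell\le j<2\ell$. This requires
$$\ell\le u-t\le2\ell+w_\ell-2.\tag{7}$$
At most $\min\{\ell,w_\ell\}$ ages are affected. Hence scale $\ell$ contributes at most
$$\frac g{2cm}\min\Big\{1,\frac{w_\ell}\ell\Big\}\tag{8}$$
to the $L_1(\nu)$ error of the backup.

### The information bound

The next proof uses the chain-rule argument for augmented indexing, a communication problem going back to Miltersen et al. (1998). We apply it to all scales at once.

**Lemma 5.** *If the signs are independent and uniform, every planner with memory rate $b$ has expected loss at least $gT/24$.*

*Proof.* Let $\omega$ consist of the planner's seed, the initial state, and the whole skeleton path. It is independent of $\theta$. Let $M_t$ consist of the memory at the start of call $t$ and the side of $X_t$, taken to be $+1$ outside the lanes. Then $M_t$ has at most $bd+1$ bits. Moreover, $M_{t+1}$ is a function of $M_t$, $\omega$, and the signs outside $Z_t$.

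For $z=(\ell,s,i)$, let $G_z$ be the action that the planner would take at call $s$, with its actual memory, if it were shown the state $(\ell,i,0)$. Put $I_z=I(G_z;\theta_z\mid\omega)$, measured in bits. We claim that
$$\sum_{z\in Z_t}I_z\le bd+1\qquad\text{for every }t.\tag{9}$$

Order $Z_t$ by start time, breaking ties arbitrarily. Let $\theta_{<z}$ denote the signs in $Z_t$ that precede $z$, and let $\theta_{\rm out}$ denote the signs outside $Z_t$. Fix $z\in Z_t$ with start time $s$. Any index of $Z_t$ with start time at least $s$ is hidden in all of the calls $t,\dots,s$. So $G_z$ is a function of $(M_t,\omega,\theta_{\rm out},\theta_{<z})$. As $\theta_z$ is independent of $(\omega,\theta_{\rm out},\theta_{<z})$,
$$I_z\le I(M_t;\theta_z\mid\omega,\theta_{\rm out},\theta_{<z}).$$
By the chain rule, the right sides sum to at most the conditional entropy of $M_t$ given $\omega$. This proves (9). Since $\omega$ determines $M_1$, it also shows that $I_z=0$ for $z\in Z_1$.

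Every $z=(\ell,s,i)\notin Z_1$ lies in $Z_t$ for exactly $w_\ell$ values of $t\in\{2,\dots,n+1\}$. Summing (9) over this range gives $\sum_zw_\ell I_z\le n(bd+1)$. By (5),
$$\sum_z\frac{I_z}{N_\ell}\le\frac{nm}6.\tag{10}$$

The binary entropy satisfies $h_2(p)\le2p+\log_2(5/4)\le2p+1/3$. Conditionally on a value of $\omega$, Fano's inequality therefore shows that the probability of $G_z\ne\theta_z$ is at least $1/3$ minus half the mutual information between $G_z$ and $\theta_z$. The event $\{X_{s-1}=o\}$ is determined by $\omega$ and has probability $1/2$. Integrating over this event gives
$$\Pr(X_{s-1}=o,\ G_z\ne\theta_z)\ge\frac16-\frac{I_z}2.$$

Given $X_{s-1}=o$, the next transition is independent of $(G_z,\theta_z)$. Using $\sum_z1/N_\ell=nm$ and (10), the expected loss is
$$\sum_z\frac{2g\ell}{2\ell mN_\ell}\Pr(X_{s-1}=o,\ G_z\ne\theta_z)\ge\frac gm\Big(\frac{nm}6-\frac{nm}{12}\Big)\ge\frac{gT}{24}.\qquad∎$$

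### Proof of Theorem 1

By Lemma 5, some task $\theta$ causes loss at least $gT/24$. It remains to choose $\mathcal S$ and $g$ within the error budgets.

*Case 1: $\delta/H\ge\eta\Lambda(H,b)$.* Take $\mathcal S=\{H\}$ and $g=c\delta/H$. All available backups are exact by (7), and the terminal error is at most $\delta$ by (6). Since $\Phi(H,b)\le2\delta/H$, the loss is at least $cT\Phi(H,b)/48$.

*Case 2: $\delta/H<\eta\Lambda(H,b)$.* Let $h<H$ be the largest positive integer with $\delta/h\ge\eta\Lambda(h,b)$. It exists because $\delta\ge\eta$. Evaluating the minimand of $\Phi$ at $h+1$ and using concavity,
$$\Phi(H,b)\le2\eta\Lambda(h+1,b)\le4\eta\Lambda(h,b).\tag{11}$$

Let $J=2+\lceil60b\rceil$ and $\ell_1=\min\{h,\lceil1/b\rceil\}$, with $1/0=\infty$. Take $\mathcal S=\{\ell_1,J\ell_1,\dots,J^{m-1}\ell_1\}$, where $m$ is the largest integer with $J^{m-1}\ell_1\le h$.

The depth range (7) for scale $\ell$ lies in $[\ell,J\ell)$. So at most one scale contributes to the error of any backup. Also $\min\{1,w_\ell/\ell\}\le121/\ell_1$. For $b\le1$ this follows from $b\ell_1\le2$, and for $b>1$ it follows from $\ell_1=1$. By (8), every backup has error at most
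$$\frac{62\,g}{c\,m\ell_1}.\tag{12}$$

We next show that $\Lambda(h,b)\le14m\ell_1$. If $\ell_1=h$, this follows from (4). Otherwise $1\le b\ell_1\le1+b$. Put $y=(1+b)^{\ell_1}$, so that $y\ge\max\{2,1+b\}$. Then $2+b\le J\le64(1+b)\le y^7$. Since $h<J^m\ell_1$,
$$1+bh\le1+(1+b)J^m\le J^{m+1}\le y^{14m}.$$
Taking logarithms proves the claim.

Set $g=c\eta\Lambda(h,b)/868$. By (12), the backup error is at most $\eta$. By (6) and the choice of $h$, the terminal error is at most $\delta$. By (11), the loss is at least
$$\frac{gT}{24}\ge\frac{cT\Phi(H,b)}{4\cdot868\cdot24}\ge10^{-5}cT\Phi(H,b).\qquad∎$$

### Proof of Proposition 4

The first example is an oscillation of a kind familiar in receding horizon control (cf. Lin et al. 2012). Let $\mathcal X=\mathcal A=\{\pm1\}$, let the action be the next state, and let $\rho=\nu$ be uniform. Staying is free, and switching at time $u$ costs $\delta(1+u/T)/2$. Thus $V^*=0$. Take $\bar V_u(x)=(-1)^u\delta x$ for $u\le T$.

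At a call $t\le T-H$, the terminal value favors the state $(-1)^{t+H}$ by $2\delta$. A switch costs at most $\delta$ and is cheapest when made at once. So TADP switches at every $t=2,\dots,T-H$ and loses at least $(T-H-1)\delta/2\ge T\delta/4$.

For the second example, use the construction above with $b=0$, $c=2$, the single scale $\ell=\lfloor H/2\rfloor$, and $g=4\ell\eta$, but set $\bar V=V^*$. The backup error is at most $\eta$ by (8). At a call $t\le n+1$, TADP uses only the terminal value for time $t+H$. Neither this function nor the backups depend on the signs with start time $t$. Each choice is therefore wrong with probability $1/2$. The expected loss is
$$n\cdot\frac1{4\ell}\cdot\frac12\cdot2g\ell=n\ell\eta\ge\frac{TH\eta}6.\qquad∎$$

## 5 Proof of the Upper Bound

We first construct the rounding maps. We then show that live anchors do not change, and use this to bound the Bellman residuals of the value functions on which the planner acts.

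### Reproducible rounding

The next lemma shows that rounding $R$ times more coarsely than the noise needs only about $d/R$ bits. Its proof uses the standard random ball partition (Charikar et al. 1998). We include it because we need it for an arbitrary seminorm.

**Lemma 6.** *Let $\mathcal V$ be a nonempty subset of a real seminormed space of dimension at most $d$. Let $\sigma>0$, and let $R\ge1$ be an integer. There are maps $\mathrm{Tag}:\mathcal V\to\{1,\dots,N\}$ and $\mathrm{Round}:\mathcal V\times\{1,\dots,N\}\to\mathcal V$ such that:*

1. *$\|\mathrm{Round}(y,i)-y\|\le6R\sigma$ for all $y$ and $i$.*
2. *$\mathrm{Round}(y',\mathrm{Tag}(y))=\mathrm{Round}(y,\mathrm{Tag}(y))$ whenever $\|y'-y\|\le\sigma$.*
3. *$\log_2N\le6d/R+\log_2\big(2d\ln(11dR)\big)$.*

*Proof.* Pass to the quotient by the null space of the seminorm, and rescale so that $\sigma=1$. A zero-dimensional quotient is trivial. The bound increases with $d$, so we may assume that the dimension is exactly $d$. By Auerbach's lemma, there are coordinates in which $\|x\|_\infty\le\|x\|\le\|x\|_1$.

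Let $Q=2R+9$ and $\Gamma=Q\mathbb Z^d$. Distinct points of $\Gamma$ are more than $2(R+4)$ apart. Draw $z_1,z_2,\dots$ independently and uniformly from $[0,Q)^d$. For a point $y$, find the first $k$ such that $z_k+\Gamma$ has a point within distance $R+2$ of $y$, and let $q(y)$ be that point. If there is no such $k$, let $q(y)=y$.

Call $x$ *safe* if the first coset $z_k+\Gamma$ that comes within $R+4$ of $x$ comes within $R$ of $x$. In that case $q$ is constant on the ball of radius $2$ around $x$, by the triangle inequality. Comparing volumes on the torus $\mathbb R^d/\Gamma$, a given point is safe with probability $p=(R/(R+4))^d$.

The grid $d^{-1}\mathbb Z^d$ has a point within distance $1/2$ of every point, and it has $(dQ)^d$ classes modulo $\Gamma$. Safety depends only on the class. Take $N=\lceil p^{-1}d\ln(dQ)\rceil$ independent copies $q_1,\dots,q_N$. Since $(dQ)^d(1-p)^N<1$, we can fix them so that every grid point is safe for at least one copy.

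Let $\mathrm{Tag}(y)$ be the index of a copy for which a grid point within $1/2$ of $y$ is safe. For each $i$, choose one representative in $\mathcal V$ from every level set of $q_i$ that meets $\mathcal V$. Let $\mathrm{Round}(y,i)$ be the representative of the level set containing $y$.

Level sets have diameter at most $2(R+2)\le6R$, which gives property 1. If $\|y'-y\|\le1$, then both points lie within distance $2$ of the safe grid point, which gives property 2. Property 3 follows from $N\le2(1+4/R)^d\,d\ln(dQ)$ and $Q\le11R$. ∎

### Propagation of errors within one pass

We use seminorms $\|\cdot\|_u$, for $1\le u\le T+1$, with the following properties. For every Markov policy $\pi$ and all $0\le v-u\le H$,
$$\|f\|_u\le\|f\|_{1,\nu},\qquad\mathbb E^\pi|f(X_u)|\le c\|f\|_u,\qquad\|\mathcal B_{u:v}f-\mathcal B_{u:v}f'\|_u\le\kappa\|f-f'\|_v.\tag{13}$$
In general we take $\|f\|_u=\|f\|_{1,\nu}$. If $\mathcal P$ and $\rho$ are known, we instead take $\|f\|_u=c^{-1}\max_\pi\mathbb E^\pi|f(X_u)|$ and $\kappa=1$.

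The first two properties are immediate in both cases. For the third, note that $|\mathcal B_uf-\mathcal B_uf'|\le\mathcal P^\pi|f-f'|$ pointwise, where $\pi$ maximizes the right side at each state. Iterating gives
$$|\mathcal B_{u:v}f-\mathcal B_{u:v}f'|\le\mathcal P^{\pi_u}\cdots\mathcal P^{\pi_{v-1}}|f-f'|$$
for some decision rules. This proves the third property for either choice of seminorm.

By telescoping, any functions $f_u,\dots,f_v$ with $v-u\le H$ satisfy
$$\|f_u-\mathcal B_{u:v}f_v\|_u\le\kappa\sum_{j=u}^{v-1}\|f_j-\mathcal B_jf_{j+1}\|_j.\tag{14}$$

For anchor $k\ge1$ at time $u=E-Rk$, define $\mathrm{Tag}_u$ and $\mathrm{Round}_u$ by applying Lemma 6 to $\mathcal V_u$, the seminorm $\|\cdot\|_u$, and
$$\sigma_k=2\kappa\eta R\lambda(k).$$

We need two facts about chains. First, passing to the parent lowers the last nonzero base-$K$ digit by one. So $|\mathcal C(k)|-1$ is the digit sum of $k$. Second,
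$$\mathcal C(k)\setminus\{k\}\subseteq\mathcal C(k-1).\tag{15}$$
Indeed, $k-1$ is obtained from $k-\lambda(k)$ by replacing its last $\log_K\lambda(k)$ digits, which are zeros, by $K-1$. The chain from $k-1$ removes these digits first, and so it passes through $k-\lambda(k)$.

Let $W_{t+1}$ be the function $f_{t+1}$ that call $t$ uses in step 5 of Algorithm 1.

**Lemma 7.** *An anchor has the same final value function in all consecutive calls in which it is live. Moreover, if $v$ is the time of an anchor that is live in call $t$, and $F$ is its value function, then*
$$\max\big\{\|W_{t+1}-\mathcal B_{t+1:v}F\|_{t+1},\ \|\mathcal B_tW_{t+1}-\mathcal B_{t:v}F\|_t\big\}\le13\kappa^2R\eta\,(v-t-1).$$
*If no live anchor has its time in $[t+1,v)$, the factor $13\kappa^2R$ can be replaced by $\kappa$.*

*Proof.* We prove the first statement by induction on $k$. Anchor $0$ always has the value $\bar V_E$. While anchor $k\ge1$ is live, so is its parent, whose value is fixed by induction. No live anchor lies between the two. In each of these calls, the function at anchor $k$ before rounding is thus obtained from the same function by $R\lambda(k)$ approximate backups. By (14), any two such functions are within $\sigma_k$ of each other. Property 2 of Lemma 6 shows that they all round to the value obtained when the tag was created.

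For the second statement, each backup contributes at most $\eta$ to the sum in (14). Rounding at anchor $k$ adds at most $6R\sigma_k=12\kappa R\eta\cdot R\lambda(k)$. Here $R\lambda(k)$ is the time from the anchor to its parent. Over the live anchors in $[t+1,v)$, these times sum to at most $v-t-1$. The sum in (14) is therefore at most $13\kappa R\eta(v-t-1)$. It is at most $\eta(v-t-1)$ if there is no such anchor. This bounds the first norm. For the second norm, extend the pass by the exact backup $f_t=\mathcal B_tW_{t+1}$ and apply (14) again. ∎

### Proof of Theorem 2

**Reduction to residuals.** Put $W_1=\mathcal B_1W_2$ and $D_t=W_t-\mathcal B_tW_{t+1}$. Then $D_1=0$ and $W_{T+1}=0$. The functions $W_t$ and the rules $\pi_t$ do not depend on the trajectory. For any Markov policy $\pi'$, telescoping gives
$$\mathbb E^{\pi'}\sum_{t=1}^Tr_t(X_t,A_t)=\mathbb E\,W_1(X_1)+\sum_{t=1}^T\mathbb E^{\pi'}\big[(\mathcal B_t^{\pi'_t}W_{t+1}-W_t)(X_t)\big].$$
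For an optimal policy, the $t$-th summand is at most $c\|D_t\|_t$. For the executed policy, it is at least $-c\|D_t\|_t-2c\eta$, by (3) and (13). Hence
$$\mathrm{Loss}\le2c\sum_{t=2}^T\|D_t\|_t+2c\eta T.\tag{16}$$

**Residuals in one block.** Let $t\ge2$ belong to the block with end $E$. The function $W_t$ comes from call $t-1$, and $W_{t+1}$ comes from call $t$. There are three cases.

(i) Suppose $t=E-h$. Then $t$ is the end of the previous block, so $W_t=\bar V_t$. We have $V_t^*=\mathcal B_{t:E}V_E^*$. Applying (13), and Lemma 7 with $v=E$, gives
$$\|D_t\|_t\le\delta+\kappa\delta+13\kappa^2R\eta h.$$

(ii) Suppose $t>E-h$ and $R$ does not divide $E-t$. Calls $t-1$ and $t$ have the same live anchors. The earliest has a time $v$ with $t<v<t+R$. Applying the last sentence of Lemma 7 to both calls gives
$$\|D_t\|_t\le2\kappa R\eta.$$

(iii) Suppose $t>E-h$ and $t=E-Rk$. The live chains of the two calls are $\mathcal C(k)$ and $\mathcal C(k-1)$. By (15), both contain the parent of $k$, whose time is $v=t+R\lambda(k)$. Applying Lemma 7 to both calls gives
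$$\|D_t\|_t\le26\kappa^2R^2\eta\,\lambda(k).$$

Let $k^*=\lfloor(h-1)/R\rfloor$, and let $m$ be the number of its base-$K$ digits, with $m=0$ if $k^*=0$. Each power $K^j$ with $j<m$ divides at most $k^*/K^j$ of the integers $1,\dots,k^*$. Thus $\sum_{k=1}^{k^*}\lambda(k)\le mk^*\le mh/R$. The residuals of one block therefore sum to at most
$$2\kappa\delta+26\kappa^2R(m+1)\eta h.$$
There are at most $2T/h$ blocks. By (16),
$$\mathrm{Loss}\le cT\Big(\frac{8\kappa\delta}h+106\,\kappa^2R(m+1)\,\eta\Big).\tag{17}$$

**Choice of parameters.** Let $\beta=b/L$, and let $h$ attain the minimum in $\Phi(H,\beta)$. Set
$$R=\min\{h,\lceil1/\beta\rceil\},\qquad K=2+\lfloor\beta\rfloor.$$
We claim that $R(m+1)\le7\Lambda(h,\beta)$. Either $R=1$ or $\beta R<2$. In both cases $R\le2\Lambda(R,\beta)\le2\Lambda(h,\beta)$, using (4) in the second. If $R=h$, then $m=0$ and the claim follows.

Otherwise $R=\lceil1/\beta\rceil$ and $K^{m-1}\le k^*\le\beta h$. Hence
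$$R(m-1)\le\frac{R\ln(1+\beta)}{\ln K}\,\Lambda(h,\beta)\le3\Lambda(h,\beta).$$
The last step uses $R=1$ and $K>1+\beta$ when $\beta\ge1$, and it uses $R\beta\le2$ and $K=2$ when $\beta<1$. Adding $2R\le4\Lambda(h,\beta)$ proves the claim. Substituting in (17) gives the stated bound on the loss.

**Memory.** If $m=0$, nothing is stored. Otherwise at most $(K-1)m$ tags are stored, with $m\le\log_2(2H)$. The anchors to which they belong are determined by $t$. Since $R\le H\le\sqrt d/8$,
$$1+\log_2\big(2d\ln(11dR)\big)\le8\sqrt d\le d/R.$$
By Lemma 6, each tag fits in $7d/R$ bits. Our parameters satisfy $(K-1)/R\le2\beta$. The total is therefore at most $14\beta d\log_2(2H)=bd$ bits. Finally, call $t$ makes $E-t\le H$ backups. ∎
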